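# A Short Proof of the Approximation Bound for Simplified Guided Cluster Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— A planner for a robot with continuous controls can examine only a sample of those controls. Kurniawati, Bandyopadhyay, and Patrikalakis bounded the resulting error for a simplified version of their POMDP planner, Guided Cluster Sampling (GCS). Their setting has translation-invariant motion, bounded Lipschitz rewards, Lipschitz observation densities on a normalized observation space, and samples that cover the beliefs and the actions. This paper gives a shorter proof in the same setting. It holds the future plan fixed and moves the belief and the action together, so that one coupling inequality replaces three auxiliary results. No continuity of the optimal value function is needed. The bound holds at sampled and unsampled beliefs, and the coefficient of the belief dispersion is at least halved. We also make explicit a geometrically decaying initialization term, which the original statement omits and without which it can fail after finitely many steps.**

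## I. Introduction

Robots act with noisy controls and sense with noisy sensors, and their controls usually range over a continuum. Partially Observable Markov Decision Processes (POMDPs) model this situation. Point-based planners make the model usable by working with a sample of beliefs and, when necessary, a sample of actions. A user of such a planner needs to know how much value the sampling loses.

Kurniawati, Bandyopadhyay, and Patrikalakis answered this question for the POMDPs they call *LS-continuous* and *LA-continuous*. Their main result [5, Theorem 3] bounds the error of simplified GCS by

$$\Delta=\frac{1}{1-\gamma}\left(K_{RA}\delta_A+\left(\frac{K_{RS}}{1-\gamma}+\frac{K_ZR_{max}}{(1-\gamma)^2}\right)\big(4\delta_B+\gamma h(\delta_A)\big)\right). \tag{1}$$

Here $\delta_A$ and $\delta_B$ are the dispersions of the sampled actions and beliefs. The other quantities are model parameters, recalled in Sections II and III.

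Their proof prepares for (1) in three stages. The first shows that $\alpha$-functions are Lipschitz in the state, by unrolling a policy tree. The second transfers this property to value functions, using an intermediate belief, two couplings, and convexity of the Wasserstein distance. The third bounds the effect of changing an action, by a separate integral calculation. A recursion then passes back and forth between the error at sampled beliefs and the error elsewhere.

This paper replaces the three stages with one. Changing the state and changing the action affect the future in the same way: each translates the next state. If the plan to be followed afterwards is held fixed, a single inequality covers both changes. That inequality shows that backups preserve a Lipschitz bound, and it also gives the error of a backup at every belief. What remains is a geometric series.

The result is (1) with a smaller belief term, together with the initialization error that [5] drops when it expands its recursion. Section V shows that this error cannot be dropped in general, and recovers (1) exactly once it has decayed. Like Theorem 3 of [5], our result concerns the planner that uses primitive actions, not action sequences.

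## II. Related Work and Background

### A. Error bounds for sampled planning

For finite POMDPs, Pineau, Gordon, and Thrun [8, Lemma 1 and Theorem 3.1] compare $\alpha$-vectors at the nearest sampled belief and sum the one-step errors by contraction. The outer structure of our proof is theirs. Porta et al. [9] extend $\alpha$-function backups to continuous spaces. Hinderer [4] studies how Lipschitz bounds propagate through the Kantorovich metric in fully observed problems.

The closest work is [5]. The use of translation invariance to control $\alpha$-functions comes from its Lemmas 1 and 2, as do the constants $L$ and $C$ below. Our contribution is the joint estimate with a fixed continuation, and the shorter argument that it permits. We use none of the results of [5]. That paper also has a journal version [6]; our numbering and comparisons refer only to [5].

Other analyses treat the belief as the state of a fully observed process. Demirci, Kara, and Yüksel [2] prove Lipschitz continuity of the optimal value on compact state spaces, under a condition that links the discount factor to the regularity of the filter. Quantized belief models are shown to be asymptotically optimal in [10] and, for active SLAM, in [3]. Online tree search with continuous actions is analyzed in [7]. These works concern other algorithms or other hypotheses.

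### B. POMDP background

Let $\langle S,A,O,T,Z,R,\gamma\rangle$ be a POMDP with Borel spaces and Borel model functions, and let $0<\gamma<1$. Action $a$ at state $s$ earns $R(s,a)$ and leads to a state $X\sim T(s,a,\cdot)$. An observation is then drawn with density $Z(X,a,\cdot)$. From a belief $b$, the observation has density $p(o\mid b,a)$, and the updated belief is $\tau(b,a,o)$.

Let $B$ be a set of beliefs closed under these updates, for example those reachable from an initial belief. We write $\|\cdot\|$ for the supremum norm on $B$, and $\alpha\cdot b=\int\alpha\,db$. The Bellman operator is

$$HV(b)=\sup_{a\in A}\Big\{R(\cdot,a)\cdot b+\gamma\int_O p(o\mid b,a)\,V(\tau(b,a,o))\,do\Big\}.$$

We use the standard facts of discounted dynamic programming with bounded rewards [1, Chapters 9–10]. The optimal value $V^*$ is universally measurable and satisfies $V^*=HV^*$. On bounded universally measurable functions, $H$ is monotone and $\|HU-HV\|\le\gamma\|U-V\|$.

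### C. Point-based backups

A nonempty countable set $\Gamma$ of uniformly bounded Borel functions on $S$ represents the value function $V_\Gamma(b)=\sup_{\alpha\in\Gamma}\alpha\cdot b$.

A *continuation* is a jointly measurable family $\beta=(\beta_o)_{o\in O}$ of functions on $S$. It is *in* $\Gamma$ if every $\beta_o$ belongs to $\Gamma$. Taking action $a$ and then following $\beta$ has value

$$\alpha_{a,\beta}(s)=R(s,a)+\gamma\,\mathbb E\int_O Z(X,a,o)\,\beta_o(X)\,do,\qquad X\sim T(s,a,\cdot). \tag{2}$$

By Bayes' rule,

$$\alpha_{a,\beta}\cdot b=R(\cdot,a)\cdot b+\gamma\int_O p(o\mid b,a)\,\big(\beta_o\cdot\tau(b,a,o)\big)\,do.$$

For each $o$, choose as $\beta_o$ the first member of $\Gamma$ that is within a given tolerance of being best at $\tau(b,a,o)$. This choice is measurable. Letting the tolerance tend to zero gives the usual identity

$$HV_\Gamma(b)=\sup_{a\in A,\ \beta\text{ in }\Gamma}\alpha_{a,\beta}\cdot b. \tag{3}$$

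## III. POMDP Formulation

The state space is Euclidean, possibly with some angular coordinates. We make three conventions explicit, all of which are used in the appendix of [5].

- The state metric $D_S$ is a continuous translation-invariant metric, such as the $L_2$ distance chosen in [5].
- The observation space is normalized: $\int_O do=1$.
- $R_{max}$ bounds the magnitude of the reward: $|R|\le R_{max}$.

The two definitions below restate those of [5]. The motion properties are phrased for distributions, so $T$ need not have a density.

**Definition 1** *The POMDP is LS-continuous with parameters $K_{RS},K_Z\ge0$ if, for all $s,s',a,o$ and all displacements $d$:*

1) *If $X\sim T(s,a,\cdot)$, then $X+d\sim T(s+d,a,\cdot)$.*
2) $|Z(s,a,o)-Z(s',a,o)|\le K_ZD_S(s,s')$.
3) $|R(s,a)-R(s',a)|\le K_{RS}D_S(s,s')$.

**Definition 2** *Let $\mathscr P$ be a finite partition of $A$, with a metric $D_P$ on each $P\in\mathscr P$. Let $K_{RA}\ge0$, and let $h$ be increasing with $h(0)=0$. The POMDP is LA-continuous with parameters $(K_{RA},h)$ if, for all $P\in\mathscr P$, all $a,a'\in P$, and all $s,o$:*

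1) *If $X\sim T(s,a,\cdot)$, then $X+f(a,a')\sim T(s,a',\cdot)$, for a displacement $f(a,a')$ satisfying $D_S(s,s+f(a,a'))\le h(D_P(a,a'))$.*
2) $Z(s,a,o)=Z(s,a',o)$.
3) $|R(s,a)-R(s,a')|\le K_{RA}D_P(a,a')$.

We refer to these properties as LS-1 to LS-3 and LA-1 to LA-3. Beliefs are compared by the Wasserstein distance displayed in [5, Eq. (3)],

$$W_D(b,b')=\inf\{\mathbb E\,D_S(Y,Y') : Y\sim b,\ Y'\sim b'\}.$$

This distance is at most the second-order Wasserstein distance, so our results also hold if dispersion is measured in the latter.

Finally, set

$$M=\frac{R_{max}}{1-\gamma},\qquad C=\frac{K_{RS}}{1-\gamma}+\frac{K_ZR_{max}}{(1-\gamma)^2},\qquad L=K_{RS}+\gamma C.$$

Since $(1-\gamma)C=K_{RS}+K_ZM$, we have $C=L+K_ZM$. We call a function on $S$ *regular* if its magnitude is at most $M$ and it is $L$-Lipschitz.

## IV. Overview of Simplified GCS

The planner has a finite or countable set of sampled beliefs in $B$. Each sampled belief has a set of sampled actions, which may differ from one belief to another. As in the appendix of [5], $\delta_B$ and $\delta_A$ are dispersions, or covering radii:

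- Every $b\in B$ has a sampled belief $\bar b$ with $W_D(b,\bar b)\le\delta_B$.
- At each sampled belief, every $a\in P\in\mathscr P$ has a sampled action $\bar a\in P$ with $D_P(a,\bar a)\le\delta_A$.

The planner starts from a nonempty countable set $\Gamma_0$ of regular functions. Constants in $[-M,M]$ are regular. So are the $\alpha$-functions of policy trees used in [5], as the Appendix shows.

One step backs up every sampled belief $\bar b$. It places in $\Gamma_{t+1}$ a function $\alpha_{\bar a,\beta}$ that maximizes $\alpha_{\bar a,\beta}\cdot\bar b$ over sampled actions $\bar a$ and continuations $\beta$ in $\Gamma_t$. If infinite samples prevent the maximum from being attained, it keeps a maximizing sequence. Writing $V_t=V_{\Gamma_t}$, we therefore have

$$\alpha_{\bar a,\beta}\cdot\bar b\le V_{t+1}(\bar b) \tag{4}$$

for every sampled $\bar b$, every action $\bar a$ sampled there, and every $\beta$ in $\Gamma_t$. The proof does not depend on how the samples were found.

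## V. Approximation Bound

**Theorem 1** *Consider an LS-continuous and LA-continuous POMDP under the conventions of Section III. Let $V_t$ be computed as in Section IV, from regular initial functions and with dispersions $\delta_A$ and $\delta_B$. Put*

$$\varepsilon=K_{RA}\delta_A+\gamma C\,h(\delta_A)+2L\delta_B.$$

*Then, for every $t\ge0$,*

$$\|V^*-V_t\|\le\gamma^t\,\|V^*-V_0\|+(1-\gamma^t)\,\frac{\varepsilon}{1-\gamma}.$$

The Appendix contains the proofs of this section's results. Since $L\le C$, the term $2L\delta_B$ is at most half of the term $4C\delta_B$ in (1). The bound of [5] follows with its stated constants.

**Corollary 1** *Under the assumptions of Theorem 1, let $\Delta$ be given by (1). Then:*

1) $\limsup_{t\to\infty}\|V^*-V_t\|\le\Delta$.
2) *$\|V^*-V_t\|\le\Delta$ for every $t$ with $\gamma^tR_{max}\le C\delta_B$.*
3) *$\|V^*-V_t\|\le\Delta$ for every $t$, provided this holds at $t=0$.*

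Theorem 3 of [5] is printed with no condition on $t$ or $V_0$, but some condition is necessary. Take a motionless robot with one uninformative observation, $R\equiv1$, and $\Gamma_0=\{0\}$. The constants $K_{RS}$, $K_Z$, and $K_{RA}$ can all be zero, so $\Delta=0$. Yet $V^*-V_t=\gamma^t/(1-\gamma)>0$ for every $t$. In this example Theorem 1 holds with equality.

If $h$ is continuous at zero, the bound in Theorem 1 tends to zero as $t\to\infty$ and $\delta_A,\delta_B\to0$. This is the convergence conclusion of [5].

## VI. Conclusion

For LS-continuous and LA-continuous POMDPs, the approximation bound for simplified GCS follows from one estimate on a single backup. The estimate uses each of the six continuity properties once, and is applied only to backups of functions that the planner already stores. It gives the bound at every belief in $B$, with a smaller belief term and an explicit dependence on the initial value function.

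## Appendix

### A. Proof of Theorem 1

The proof rests on one lemma, which changes the state and the action while keeping the continuation fixed.

**Lemma 1** *In the POMDP of Theorem 1, let $\beta$ be a continuation of regular functions. Let $a,a'\in P\in\mathscr P$ and $r=D_P(a,a')$. Then, for all $s,s'\in S$,*

$$|\alpha_{a,\beta}(s)-\alpha_{a',\beta}(s')|\le L\,D_S(s,s')+K_{RA}\,r+\gamma C\,h(r).$$

*Moreover, $\alpha_{a,\beta}$ is regular.*

Proof of Lemma 1. Put $g(x)=\int_O Z(x,a,o)\beta_o(x)\,do$. By LA-2, the same $g$ serves for $a'$. We have $|g|\le M$, and by LS-2 and the normalization of $O$,

$$\begin{aligned}
|g(x)-g(y)|&\le\int_O Z(x,a,o)\,|\beta_o(x)-\beta_o(y)|\,do+M\int_O|Z(x,a,o)-Z(y,a,o)|\,do\\
&\le(L+K_ZM)\,D_S(x,y)=C\,D_S(x,y).
\end{aligned}$$

Let $X\sim T(s,a,\cdot)$ and $X'=X+(s'-s)+f(a,a')$. By LS-1 and LA-1, $X'\sim T(s',a',\cdot)$ and $D_S(X,X')\le D_S(s,s')+h(r)$. So (2), LS-3, and LA-3 give

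$$\begin{aligned}
|\alpha_{a,\beta}(s)-\alpha_{a',\beta}(s')|&\le|R(s,a)-R(s',a')|+\gamma\,\mathbb E\,|g(X)-g(X')|\\
&\le K_{RS}D_S(s,s')+K_{RA}\,r+\gamma C\big(D_S(s,s')+h(r)\big).
\end{aligned}$$

This is the claim, because $L=K_{RS}+\gamma C$. Taking $a'=a$ shows that $\alpha_{a,\beta}$ is $L$-Lipschitz, and $|\alpha_{a,\beta}|\le R_{max}+\gamma M=M$. □

We turn to the theorem. By Lemma 1 and induction, every function in every $\Gamma_t$ is regular.

Fix $b\in B$, an action $a$, and a continuation $\beta$ in $\Gamma_t$. Choose a sampled belief $\bar b$ within $\delta_B$ of $b$, and an action $\bar a$ sampled there, in the same set of $\mathscr P$ as $a$ and within $\delta_A$ of it. Then

$$\begin{aligned}
\alpha_{a,\beta}\cdot b&\le\alpha_{\bar a,\beta}\cdot\bar b+(\varepsilon-L\delta_B)\\
&\le V_{t+1}(\bar b)+(\varepsilon-L\delta_B)\\
&\le V_{t+1}(b)+\varepsilon.
\end{aligned}$$

For the first line, integrate Lemma 1 against a coupling of $b$ and $\bar b$, and take the infimum over couplings. The second line is (4). For the third, the same integration gives $\alpha\cdot\bar b\le\alpha\cdot b+L\delta_B$ for every $\alpha\in\Gamma_{t+1}$, since $\alpha$ is $L$-Lipschitz.

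Taking the supremum over $a$ and $\beta$ in (3) gives $HV_t\le V_{t+1}+\varepsilon$. Also $V_{t+1}\le HV_t$, because every member of $\Gamma_{t+1}$ appears in that supremum. Hence

$$\|V^*-V_{t+1}\|\le\|HV^*-HV_t\|+\varepsilon\le\gamma\,\|V^*-V_t\|+\varepsilon,$$

and the theorem follows by induction on $t$. □

### B. Proof of Corollary 1

Since $L\le C$,

$$\Delta-\frac{\varepsilon}{1-\gamma}=\frac{(4C-2L)\,\delta_B}{1-\gamma}\ge\frac{2C\delta_B}{1-\gamma}\ge0.$$

Parts 1 and 3 now follow directly from Theorem 1. For part 2, both $|V^*|$ and $|V_0|$ are at most $M$, so

$$\gamma^t\|V^*-V_0\|\le\frac{2\gamma^tR_{max}}{1-\gamma}\le\frac{2C\delta_B}{1-\gamma}.\qquad\square$$

### C. Remarks on the planner

*Initial functions.* The $\alpha$-function of a finite policy tree is obtained from $0$ by repeated use of (2), so it is regular by Lemma 1. That of an infinite tree is a uniform limit of those of its truncations, so it is regular too.

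*Order of backups.* Suppose instead that the planner backs up finitely many sampled beliefs in any order, never discards a function, and starts with $V_0\le V^*$. Let $t$ count rounds in which every sampled belief is backed up at least once. The stored functions remain regular and (4) still holds, so $HV_t\le V_{t+1}+\varepsilon$ as before. Each backup preserves $V\le V^*$, because $\alpha_{a,\beta}\cdot b\le HV(b)\le HV^*(b)=V^*(b)$. Thus $0\le V^*-V_{t+1}\le HV^*-HV_t+\varepsilon$, and Theorem 1 holds for this planner as well.
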